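\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\Large\bf Concentration of non-smooth functionals of Gaussian vectors: comparison with Hermite polynomials and exact confidence intervals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract}: Let $X_1,\dots,X_n$ be jointly Gaussian standard variables with an arbitrary correlation matrix, and let $f_1,\dots,f_n$ be measurable functions, bounded by one and of Hermite rank at least $d\geq2$. We prove that, for every $p\ge2$, the $L^p$ norm of $\sum c_if_i(X_i)$ is at most $K_d$ times that of $\sum\pm c_i\He_d(X_i)$ for some choice of signs. Here $\He_d$ is the $d$th Hermite polynomial and $K_d$ depends on $d$ only. Boundedness can be relaxed to a mean oscillation condition, under which the estimate is optimal up to the constant. For $d=2$ we obtain a characterization: sums of a function $f$ with positive weights are dominated by the corresponding quadratic forms, for all correlation matrices, if and only if $f$ has Hermite rank at least two and $f(X_1)$ is sub-exponential. A version with explicit constants gives non-asymptotic confidence intervals for the Hurst parameter of a fractional Brownian motion from the signs of its increments alone.

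\medskip
\noindent{\bf Key words}: Concentration inequalities; Exact confidence intervals; Gaussian chaos; Hermite rank; Hurst parameter.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification}: 60E15; 60G15; 60G22; 62M09.}

\section{Introduction}

Let $X_1,\dots,X_n$ be jointly Gaussian random variables, centered and with unit variance. Their correlation matrix is arbitrary, and may be singular. Write $G$ for a standard Gaussian variable and $\He_d$ for the monic Hermite polynomial of degree $d$. A function $f$ with $Ef(G)^2<\infty$ has \emph{Hermite rank at least $d$} if $f(G)$ is orthogonal to all polynomials in $G$ of degree less than $d$. Given such functions $f_i$ and weights $c_i>0$, we consider the statistic
\begin{equation}\label{S}
S=\sum_{i=1}^nc_if_i(X_i).
\end{equation}
If one allows vector-valued $X_i$, this class contains the power variations, logarithmic variations and zero-crossing counts used to estimate the Hurst parameter of a fractional Brownian motion. Breton, Nourdin and Peccati \cite{BNP} observed that a concentration inequality turns such a statistic into an \emph{exact} confidence interval, that is, one whose level is guaranteed for a fixed sample size. They did so for $f_i(x)=x^2-1$, using a bound of Nourdin and Viens \cite{NV}. Their argument, like its refinement in \cite{BC}, depends on $S$ being a quadratic form.

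\smallskip
Our purpose is to show that the polynomial case controls the non-smooth ones, at every confidence level and for every dependence structure. Suppose that $d\ge2$ and that the $f_i$ are bounded by one, or more generally satisfy the mean oscillation condition $[f_i]_d\le1$ of Section \ref{main}. We prove that
\begin{equation}\label{comp}
\|S\|_p\leq K_d\max_{\epsilon\in\{-1,1\}^n}\Big\|\sum_{i=1}^n\epsilon_ic_i\He_d(X_i)\Big\|_p,\qquad p\geq2,
\end{equation}
where $K_d$ does not depend on $p$, on $n$, on the weights or on the correlations. The right-hand side is known up to constants by Lata{\l}a's theorem \cite{La}. Since $\pm\He_d/\sqrt{d!}$ is itself an admissible function, \eqref{comp} determines the worst-case moments of $S$ for each correlation matrix. For instance, for a stationary sequence with correlation function $\rho$ and unit weights, we obtain
\begin{equation}\label{stat}
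P\bigg(|S|>K'_d\Big(hn\sum_{|j|<n}|\rho(j)|^d\Big)^{1/2}+K'_d\,h^{d/2}\sum_{|j|<n}|\rho(j)|^{d/2}\bigg)\le e^{-h},\qquad h\ge2.
\end{equation}
The first sum is the one in the Breuer--Major theorem \cite{BM}. For $d=2$, the second is the $\ell^1$ norm on which \cite{BNP} is based. In rank two we also identify exactly the functions that concentrate as well as $x^2-1$: they are those of rank at least two with sub-exponential tails.

\smallskip
That the Hermite rank governs the size of $S$ is classical for variances and limit laws, see \cite{Ta,BM,Ar}. Moment bounds designed for a fixed $p$, under weaker integrability assumptions than ours, can be found in \cite{Ta,NN,MZ}. Two methods give exponential bounds for general correlations. The Gaussian Brascamp--Lieb inequality \cite{CDP} needs no smoothness but ignores the rank. Its variance term is $n\sum|\rho(j)|$, which has the wrong order under long memory when $d\ge2$. The inequality of Adamczak and Wolff \cite[Theorem 1.2]{AW}, which is the closest earlier result, does use the rank, and it implies \eqref{comp} for functions whose $d$th derivative is bounded by one. It does not apply to indicators, signs, absolute values or logarithms, and its bound blows up along smooth approximations of these functions. To our knowledge, no inequality that is optimal for every correlation matrix was available for such functions.

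\smallskip
Section \ref{iter} contains an inequality for iterated It\^o integrals with singular random kernels. The main results are stated and proved in Section \ref{main}, and are applied to the Hurst parameter in Section \ref{ci}. We write $a\lesssim b$ if $a\le Kb$ with $K$ depending on $d$ only. The Euclidean norm of a vector or tensor is $|\cdot|$, and the operator norm of a matrix is $\|\cdot\|$.

\section{A concentration inequality for iterated integrals}\label{iter}

Let $\mathfrak H$ be a real separable Hilbert space and $A\in\mathfrak H^{\otimes d}$. For a partition $\cP=\{P_1,\dots,P_l\}$ of $\{1,\dots,d\}$, put $|\cP|=l$ and
$$\|A\|_\cP=\sup\big\{\langle A,x_1\otimes\cdots\otimes x_l\rangle:\ x_j\in\mathfrak H^{\otimes P_j},\ |x_j|\le1\big\}.$$
Let $W$ be a standard Brownian motion in $\R^N$, with filtration $(\cF_t)$. For a progressively measurable process $T$ with values in $(\R^N)^{\otimes d}$, set
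\begin{equation}\label{JV}
J(T)=\int_{0<t_1<\dots<t_d<1}\langle T(t_1),dW_{t_1}\otimes\cdots\otimes dW_{t_d}\rangle,\qquad
V^2=\int_0^1\frac{(1-t)^{d-1}}{(d-1)!}|T(t)|^2dt.
\end{equation}
The integral is well defined when $EV^2<\infty$, and then $EJ(T)^2=EV^2$.

\begin{theorem}\label{T:iter}
Let $d\ge2$ and $EV^2<\infty$. Assume that, for each partition $\cP$ with $|\cP|\ge2$, there is a constant $L_\cP$ such that $\|T(t)\|_\cP\le L_\cP(1-t)^{-d/2}$ for all $t<1$. Then, for all $p\ge2$,
$$\|J(T)\|_p\lesssim\sqrt p\,\|V\|_p+\sum_{|\cP|\ge2}p^{|\cP|/2}L_\cP.$$
\end{theorem}

\noindent{\bf Proof.} Replacing $T$ by $T\mathbf 1_{[0,t_*]}$, letting $t_*\uparrow1$ and using Fatou's lemma, we may assume that $T$ is bounded.

We first decouple. Let $W^1,\dots,W^d$ be independent copies of $W$, independent of $\cF_1$. Define
$$Y^0=T,\quad Y^k(t)=\int_0^tY^{k-1}(s)\,dW_s,\qquad Z^d=1,\quad Z^{k-1}(t)=\int_t^1dW^k_s\otimes Z^k(s).$$
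In the first integral $dW$ is contracted with the first index. The second is a Wiener integral given $W^{k+1},\dots,W^d$. Still conditionally on these processes, define
$$I_k=\int_0^1\langle Y^{k-1}(t),dW_t\otimes Z^k(t)\rangle,\qquad
\tilde I_k=\int_0^1\langle Y^{k-1}(t),dW^k_t\otimes Z^k(t)\rangle .$$
Then $I_d=J(T)$. Given everything except $W^k$, the variable $\tilde I_k$ is centered Gaussian, and its variance is the quadratic variation $\langle I_k\rangle$. The Burkholder--Davis--Gundy inequality in the form $\|I_k\|_p\le2\sqrt p\,\|\langle I_k\rangle^{1/2}\|_p$ (see \cite{CK}) and the bound $\sqrt p\lesssim\|G\|_p$ therefore give $\|I_k\|_p\lesssim\|\tilde I_k\|_p$. For $k\ge2$, since $W$ and $W^k$ have zero covariation, an integration by parts yields
$$\tilde I_k=\int_0^1\langle dY^{k-1}(t),Z^{k-1}(t)\rangle=I_{k-1}.$$
Hence $\|J(T)\|_p\lesssim\|\tilde I_1\|_p$.

Given $\cF_1$, the variable $\tilde I_1$ is a decoupled Gaussian chaos over $\mathfrak H=L^2([0,1];\R^N)$, with kernel $A=\mathbf 1_{\{t_1<\dots<t_d\}}T(t_1)$, and $|A|=V$. Let $\cP=\{P_1,\dots,P_l\}$ with $l\ge2$ and $1\in P_1$. Put $k_j=|P_j|$, and take $x_j\in\mathfrak H^{\otimes P_j}$ of norm one. Then
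$$\langle A,x_1\otimes\cdots\otimes x_l\rangle\le L_\cP\int_0^1(1-t_1)^{-d/2}\int_{(t_1,1)^{d-1}}\prod_{j=1}^l|x_j(t_{P_j})|\,dt_2\cdots dt_d\,dt_1 .$$
Let $\eta_1(t_1)$ be the $L^2$ norm of $x_1$ in its variables other than $t_1$. Single out one variable $s$ of $x_2$, and define $\eta_2(s)$ in the same way. Both functions have norm one in $L^2[0,1]$. By the Cauchy--Schwarz inequality, the inner integral is at most
$$(1-t_1)^{(k_1-1)/2}\eta_1(t_1)\cdot(1-t_1)^{(k_2-1)/2}\int_{t_1}^1\eta_2(s)ds\cdot\prod_{j\ge3}(1-t_1)^{k_j/2}.$$
Hardy's inequality now gives
$$\langle A,x_1\otimes\cdots\otimes x_l\rangle\le L_\cP\int_0^1\frac{\eta_1(t)}{1-t}\int_t^1\eta_2(s)\,ds\,dt\le2L_\cP.$$
Thus $\|A\|_\cP\le2L_\cP$, and it remains to apply part (a) of the next theorem conditionally on $\cF_1$.\qed

\begin{theorem}[{See \cite[Theorem 1]{La} and \cite[Theorem 1.3]{AW}}]\label{T:La}
Let $p\ge2$.

{\rm(a)} If $A\in\mathfrak H^{\otimes d}$ and $G_1,\dots,G_d$ are independent isonormal processes over $\mathfrak H$, then
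$$\|\langle A,G_1\otimes\cdots\otimes G_d\rangle\|_p\lesssim\sum_\cP p^{|\cP|/2}\|A\|_\cP.$$

{\rm(b)} If $F$ is a polynomial of degree at most $d$ on $\R^N$, then
$$\sum_\cP p^{|\cP|/2}\|\nabla^dF\|_\cP\lesssim\|F(W_1)-EF(W_1)\|_p.$$
\end{theorem}

Part (a) is stated in \cite{La} in finite dimension, and extends by projection.

\begin{remark}{\rm
The singularity $(1-t)^{-d/2}$ is the one produced by discontinuous functions. It is critical: inserting the same pointwise bound for $|T(t)|$ in \eqref{JV} gives a logarithmically divergent integral. This is why $V$ has to be treated separately.}
\end{remark}

\section{Main results}\label{main}

From now on $X_1,\dots,X_n$ are jointly Gaussian, each $X_i$ is a standard Gaussian vector in $\R^m$, and so is $G$. Hermite rank is defined as before. We may write $X_i=U_i^*W_1$ with linear isometries $U_i:\R^m\to\R^N$, so that $R_{ij}={\rm Cov}(X_i,X_j)=U_i^*U_j$. When $m=1$, we identify $U_i$ with a unit vector $g_i$. For a measurable $f:\R^m\to\R$, put
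$$[f]_d^2=\sup_{x\in\R^m,\ 0<s\le1}\ \inf_{\deg\pi<d}E\big(f(x+\sqrt s\,G)-\pi(G)\big)^2,$$
the infimum being over polynomials. Clearly $[f]_d\le\|f\|_\infty$. For $\cP=\{P_1,\dots,P_l\}$, define
$$\cN_\cP=\sup_{|x_1|,\dots,|x_l|\le1}\ \sum_{i=1}^nc_i\prod_{j=1}^l\big|(U_i^*)^{\otimes|P_j|}x_j\big|,\qquad\Psi(p)=\sum_\cP p^{|\cP|/2}\cN_\cP .$$
Finally, let $s_a=\max_i\sum_j\|R_{ij}\|^a$ for $a>0$, and let $S$ be as in \eqref{S}.

\begin{theorem}\label{T:main}
Let $d\ge2$, and suppose that each $f_i$ has Hermite rank at least $d$ and satisfies $[f_i]_d\le1$. Then the following statements hold for all $p\ge2$.
\begin{enumerate}
\item[\rm(i)] $\|S\|_p\lesssim\Psi(p)$.
\item[\rm(ii)] If $m=1$, the comparison \eqref{comp} holds. If moreover $d=2$, or if all correlations are nonnegative, it holds with all $\epsilon_i=1$.
\item[\rm(iii)] If all $c_i=1$, then $\|S\|_p\lesssim\sqrt{pns_d}+p^{d/2}s_{d/2}$.
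\end{enumerate}
\end{theorem}

In rank two the constants can be made explicit. We write ${\rm Ent}(Q)=E_Q\log(dQ/dP)$.

\begin{theorem}\label{T:expl}
Suppose that each $f_i$ has Hermite rank at least $2$ and satisfies $[f_i]_2\le1$. Put
$$D_i=c_i\sum_jc_j\|R_{ij}\|^2,\qquad\Sigma^2=\sum_iD_i\,Ef_i(G)^2,$$
and let $\lambda$ be such that $\|\sum_ic_iU_iU_i^*\|\le\lambda$ and $D_i\le\lambda c_i$ for all $i$. Then, for every $h\ge0$ and every probability $Q$ with bounded density and ${\rm Ent}(Q)\le h$,
\begin{equation}\label{entform}
E_QS\le\Sigma\sqrt{2h}+5\sqrt2\,\lambda h .
\end{equation}
In particular, $P(S>\Sigma\sqrt{2h}+5\sqrt2\,\lambda h)\le e^{-h}$.
\end{theorem}

At the price of a non-explicit constant, the condition on $[f_i]_2$ can be replaced by one that is also necessary.

\begin{theorem}\label{T:iff}
Let $m=1$, and put $M=\sum_ic_ig_i\otimes g_i$, $\sigma=|M|$ and $\lambda=\|M\|$. There is a universal constant $K$ such that, if each $f_i$ has Hermite rank at least $2$ and $Ee^{|f_i(G)|}\le2$, then
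\begin{equation}\label{HW}
P\big(|S|>K(\sigma\sqrt h+\lambda h)\big)\le2e^{-h},\qquad h>0.
\end{equation}
Moreover, for a measurable $f:\R\to\R$, the following properties are equivalent.
\begin{enumerate}
\item[\rm(a)] There is $K_f<\infty$ such that $\|\sum c_if(X_i)\|_p\le K_f\|\sum c_i(X_i^2-1)\|_p$ for all $n$, all correlation matrices, all positive weights and all $p\ge2$.
\item[\rm(b)] $f$ has Hermite rank at least $2$, and $Ee^{t|f(G)|}<\infty$ for some $t>0$.
\end{enumerate}
\end{theorem}

\begin{remark}{\rm
\begin{enumerate}
\item The seminorm $[\cdot]_d$ vanishes on polynomials of degree less than $d$, so removing the first Hermite components of a function does not change it. It is finite for bounded functions and, by Taylor's formula, for functions with a bounded $d$th derivative. For $m=1$ it is therefore finite for $|x|^a$ with $0<a\le d$. It is also finite for $\log|x|$, because the variance of $\log|y+G|$ is bounded in $y$.
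\item Since $[\He_d]_d=\sqrt{d!}$, the supremum of $\|S\|_p$ over the admissible $f_i$ is, for $m=1$, comparable both to $\Psi(p)$ and to the right-hand side of \eqref{comp}. The bound \eqref{stat} follows from Theorem \ref{T:main}(iii) and Markov's inequality with $p=h$.
\item In Theorem \ref{T:expl} one can always take $\lambda=\max_i\sum_jc_j\|R_{ij}\|$, by Schur's test. If $m=1$ one can take $\lambda=\|M\|$, because $D_i=c_i\langle Mg_i,g_i\rangle$; in this case $\sum D_i=|M|^2$. For $f_i=\He_2/\sqrt2$ we have $\Sigma^2={\rm Var}(S)$, so the leading constant cannot be improved.
\item Estimate \eqref{HW} is the Hanson--Wright bound \cite{HW} for $\sum c_i(X_i^2-1)$, here extended to functions with no regularity at all.
\item For $d\ge3$ we do not have a characterization. The proof of (a)$\Rightarrow$(b) shows that rank at least $d$ and $\|f(G)\|_p=O(p^{d/2})$ are necessary for a comparison of the form \eqref{comp}. We do not know whether they are sufficient.
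\end{enumerate}}
\end{remark}

The proofs use three lemmas. The first writes $S$ as an iterated integral.

\begin{lemma}\label{L:rep}
Under the assumptions of Theorem \ref{T:main}, let
$$u_i(t,x)=Ef_i(x+\sqrt{1-t}\,G),\quad a_i(t)=\nabla^du_i(t,U_i^*W_t),\quad A_i=\int_0^1\frac{(1-t)^{d-1}}{(d-1)!}|a_i(t)|^2dt .$$
Then $S=J(T)$ with $T(t)=\sum_ic_iU_i^{\otimes d}a_i(t)$. Moreover $|a_i(t)|\le\sqrt{d!}\,(1-t)^{-d/2}$, $Ef_i(G)^2\le1$, and
\begin{equation}\label{energy}
Ee^{sA_i}\le1+\frac{s}{1-s}Ef_i(G)^2,\qquad0\le s<1 .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Drop the index $i$ and put $\beta=U^*W$. It\^o's formula gives $d\nabla^ku(t,\beta_t)=\nabla^{k+1}u(t,\beta_t)\,d\beta_t$. Iterating this relation on $[t,1]$, we write $f(\beta_1)$ as the sum of its Hermite components of order less than $d$ in the variable $\beta_1-\beta_t$, plus the remainder
$$\int_{t<t_1<\dots<t_d<1}\langle a(t_1),d\beta_{t_1}\otimes\cdots\otimes d\beta_{t_d}\rangle .$$
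For $t=0$ these components vanish, which gives $S=J(T)$ and $EA=Ef(G)^2$. For every $t$, the second moment of the remainder given $\cF_t$ is at most $[f]_d^2$, that is,
$$E\Big[\int_t^1\frac{(1-r)^{d-1}}{(d-1)!}|a(r)|^2dr\,\Big|\,\cF_t\Big]\le1 .$$
The component of order $d$ alone contributes $(1-t)^d|a(t)|^2/d!$, whence the bound on $a$. Finally, write $A^k$ as $k!$ times an integral over ordered times, and condition successively. This gives $EA^k\le k!\,EA$ for $k\ge1$, and \eqref{energy} follows.\qed

\medskip
The second lemma is a path version of the Gaussian Brascamp--Lieb inequality; see \cite{CDP}, and \cite{Le} for the stochastic approach.

\begin{lemma}\label{L:BL}
Let $\theta_i\ge0$ satisfy $\|\sum\theta_iU_iU_i^*\|\le1$, and let $\Phi_i\ge1$ be a functional of the path $U_i^*W$. Then $E\prod\Phi_i^{\theta_i}\le\prod(E\Phi_i)^{\theta_i}$.
\end{lemma}

\noindent{\bf Proof.} We may assume the $\Phi_i$ bounded. By martingale representation,
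$$\Phi_i=(E\Phi_i)\exp\Big(\int_0^1\langle U_i\eta_i,dW\rangle-\frac12\int_0^1|\eta_i|^2dt\Big)$$
for some adapted $\eta_i$. The assumption implies $|\sum\theta_iU_i\eta_i|^2\le\sum\theta_i|\eta_i|^2$. Hence $\prod(\Phi_i/E\Phi_i)^{\theta_i}$ is bounded by a stochastic exponential, whose mean is at most one.\qed

\medskip
The third lemma provides weights adapted to both of the previous ones. Write $\cN'$ for $\cN_\cP$ when $\cP$ has one block, and $\cN''$ when $\cP=\{\{1\},\{2,\dots,d\}\}$.

\begin{lemma}\label{L:weights}
Let $d\ge2$, $p\ge2$ and $\tau=\sqrt3\,\cN'+3\sqrt p\,\cN''$. There exist $\Delta_1,\dots,\Delta_n\ge0$ such that
\begin{equation}\label{dom}
\Big|\sum_ic_iU_i^{\otimes d}y_i\Big|^2\le\sum_i\Delta_i|y_i|^2\quad\text{for all }y_i\in(\R^m)^{\otimes d},
\end{equation}
and $\sum_i\Delta_i+p\,\|\sum_i\Delta_iU_iU_i^*\|\le\tau^2$.
\end{lemma}

\noindent{\bf Proof.} For $r\in\R_+^n$ and $k\ge1$, let
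$$\gamma_k(r)=\max_{|y_i|\le1}\Big|\sum_ir_iU_i^{\otimes k}y_i\Big|=\max_{|x|\le1}\sum_ir_i|(U_i^*)^{\otimes k}x|,\qquad
\Gamma_k(r)=\sup\Big|\sum_ir_i(U_i^{\otimes k}\otimes I)z_i\Big|.$$
The last supremum is over all Hilbert spaces $\mathfrak K$ and all $z_i\in(\R^m)^{\otimes k}\otimes\mathfrak K$ with $|z_i|\le1$. The function $\Gamma_k$ is finite, convex, homogeneous and nondecreasing in each $r_i$. Absorbing one tensor factor into $\mathfrak K$ shows that $\Gamma_d\le\Gamma_{d-1}$.

We have $\Gamma_k\le\sqrt3\,\gamma_k$. This is a form of the little Grothendieck inequality (see \cite{Pi}), and the usual truncation argument applies. Realize the $z_i$ as centered Gaussian random vectors, so that $E|z_i|^2\le1$ and $E|z_i|^4\le3$. Let $z_i'$ be the projection of $z_i$ on the ball of radius $b=\sqrt3/2$. Then $|z_i-z_i'|\le|z_i|^2/(4b)$, which has $L^2$ norm at most $1/2$. Hence $\Gamma_k\le b\gamma_k+\Gamma_k/2$, as claimed.

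Let $\mathcal D$ be the closed convex set of those $\Delta\in\R_+^n$ that satisfy \eqref{dom}. For a positive semidefinite $N\times N$ matrix $C$ of trace one, put $w_i(C)=1+p\tr(U_i^*CU_i)$. Semidefinite duality gives
$$\min_{\Delta\in\mathcal D}\sum_i\Delta_iw_i(C)=\Gamma_d\big((c_i\sqrt{w_i(C)})_i\big)^2.$$
Indeed, the program is strictly feasible, and its dual maximizes $E|\sum c_iU_i^{\otimes d}y_i|^2$ over the second moment matrices of random vectors $(y_i)$ with $E|y_i|^2\le w_i(C)$.

Let $\xi$ be a centered Gaussian vector with covariance $C$. The fourth moment bound used above and H\"older's inequality give $E|U_i^*\xi|^2\le3(E|U_i^*\xi|)^2$. Thus $\sqrt{w_i(C)}\le1+\sqrt{3p}\,E|U_i^*\xi|$, and
$$\Gamma_d\big((c_i\sqrt{w_i(C)})_i\big)\le\Gamma_d(c)+\sqrt{3p}\,E\,\Gamma_{d-1}\big((c_i|U_i^*\xi|)_i\big)\le\sqrt3\,\cN'+3\sqrt p\,\cN''E|\xi|\le\tau .$$
The matrices $C$ form a compact convex set. By the minimax theorem, some $\Delta\in\mathcal D$ therefore satisfies $\max_C\sum\Delta_iw_i(C)\le\tau^2$. This maximum equals $\sum\Delta_i+p\|\sum\Delta_iU_iU_i^*\|$.\qed

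\medskip
\noindent{\bf Proof of Theorem \ref{T:main}.} (i) Take $T$ from Lemma \ref{L:rep}. The bound on $a_i$ gives $\|T(t)\|_\cP\le\sqrt{d!}\,\cN_\cP(1-t)^{-d/2}$, and \eqref{dom} gives $V^2\le\sum\Delta_iA_i$. The numbers $\theta_i=p\Delta_i/\tau^2$ satisfy the assumption of Lemma \ref{L:BL}, and $\sum\theta_i\le p$. Using $y\le e^{y^2/2}$ and \eqref{energy}, we get
$$E(V/\tau)^p\le Ee^{pV^2/(2\tau^2)}\le\prod_i(Ee^{A_i/2})^{\theta_i}\le2^p .$$
Hence $\sqrt p\,\|V\|_p\lesssim\sqrt p\,\cN'+p\,\cN''\le\Psi(p)$, and Theorem \ref{T:iter} applies.

\smallskip
(ii) Let $T_\epsilon=\sum\epsilon_ic_ig_i^{\otimes d}$ and $F_\epsilon=\sum\epsilon_ic_i\He_d(X_i)$. Then $\cN_\cP=\max_\epsilon\|T_\epsilon\|_\cP$. As a polynomial in $W_1$, $F_\epsilon$ is centered and has $d$th derivative $d!\,T_\epsilon$. Theorem \ref{T:La}(b) gives $\Psi(p)\lesssim\max_\epsilon\|F_\epsilon\|_p$, which proves \eqref{comp}.

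Write $F_+$ for $F_\epsilon$ with all $\epsilon_i=1$. If $d=2$, both norms of $T_\epsilon$ are largest for these signs. In the notation of Theorem \ref{T:iff}, this gives
\begin{equation}\label{d2}
\Psi(p)=\sigma\sqrt p+\lambda p\lesssim\|F_+\|_p .
\end{equation}
If the correlations are nonnegative, choose an even integer $p'\in[p,2p]$. The diagram formula gives $\|F_\epsilon\|_{p'}\le\|F_+\|_{p'}$, and hypercontractivity gives $\|F_+\|_{p'}\lesssim\|F_+\|_p$.

\smallskip
(iii) Let $|x|\le1$ and $b_i=|(U_i^*)^{\otimes k}x|$. For $r\ge2$ with conjugate exponent $r'$, and $y\in\R_+^n$, Young's inequality for kernels yields
$$\sum_iy_ib_i\le\Big(\sum_{i,j}y_iy_j\|R_{ij}\|^k\Big)^{1/2}\le s_{kr/2}^{1/r}\|y\|_{\ell^{r'}} .$$
Thus $\|b\|_{\ell^r}\le s_{kr/2}^{1/r}$. We now apply H\"older's inequality in the definition of $\cN_\cP$. If all blocks have size at most $d/2$, we use the exponent $d/k$ for a block of size $k$ and get $\cN_\cP\le s_{d/2}$. If there is a single block, then $\cN_\cP\le\sqrt{ns_d}$.

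In the remaining case one block has size $d-j$ with $1\le j<d/2$, and $|\cP|\le j+1$. We use the exponent $2$ for this block and $2j/k$ for any other block of size $k$, and get $\cN_\cP\le\sqrt{s_js_{d-j}}$. With $\theta=2j/d$, H\"older's inequality gives $s_j\le n^{1-\theta}s_{d/2}^\theta$ and $s_{d-j}\le s_d^{1-\theta}s_{d/2}^\theta$. Since $\theta\le j$,
$$p^{(j+1)/2}\sqrt{s_js_{d-j}}\le\big(\sqrt{pns_d}\big)^{1-\theta}\big(p^{d/2}s_{d/2}\big)^\theta .$$
Every term of $\Psi(p)$ is therefore at most $\sqrt{pns_d}+p^{d/2}s_{d/2}$.\qed

\medskip
In the next two proofs we repeatedly use the entropy inequality $E_QF\le{\rm Ent}(Q)+\log Ee^F$.

\medskip
\noindent{\bf Proof of Theorem \ref{T:expl}.} Here $T(t)$ is a symmetric matrix, with $\|T(t)\|\le\sqrt2\,\lambda/(1-t)$. Put $Y_t=\int_0^tT\,dW$, so that $S=\int_0^1\langle Y,dW\rangle$ and $\langle S\rangle=\int_0^1|Y_t|^2dt$. The function $E|Y_t|^2$ is nondecreasing and integrable, so $(1-t)E|Y_t|^2\to0$ as $t\uparrow1$. It\^o's formula for $(1-t)|Y_t|^2$ then gives
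$$\langle S\rangle=V^2+L,\qquad L=2\int_0^1(1-t)\langle T(t)Y_t,dW_t\rangle,\qquad\langle L\rangle\le8\lambda^2\langle S\rangle .$$
For $0\le\beta\le1/(\sqrt2\lambda)$, let $\theta=\beta-\sqrt2\lambda\beta^2$. The quadratic variation of $\theta S+\beta^2L/2$ is at most $\beta^2\langle S\rangle$, whence $E\exp(\theta S-\beta^2V^2/2)\le1$. Put $z=E_QS$, which we may assume positive, and $w^2=E_QV^2$. The entropy inequality gives $\theta z\le h+\beta^2w^2/2$. Choosing $\beta=z/(w^2+2\sqrt2\lambda z)$, we get $z^2\le2h(w^2+2\sqrt2\lambda z)$, so that
\begin{equation}\label{zw}
z\le w\sqrt{2h}+4\sqrt2\,\lambda h .
\end{equation}

Next, $|T|^2\le\sum_{i,j}c_ic_j\|R_{ij}\|^2|a_i||a_j|\le\sum D_i|a_i|^2$, so $V^2\le\sum D_iA_i$. We apply Lemma \ref{L:BL} with $\theta_i=c_i/\lambda$, together with \eqref{energy} and $D_i\le\lambda c_i$. For $0<s<1$ this gives
$$\log Ee^{sV^2/\lambda^2}\le\frac{s\,\Sigma^2}{(1-s)\lambda^2}.$$
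Hence $w^2\le\inf_s\{\lambda^2h/s+\Sigma^2/(1-s)\}=(\Sigma+\lambda\sqrt h)^2$, and \eqref{entform} follows from \eqref{zw}.

Finally, let $z_0$ be the right-hand side of \eqref{entform}. If $P(S>z_0)>e^{-h}$, then $Q=P(\,\cdot\mid S>z_0)$ has entropy less than $h$ and $E_QS>z_0$, a contradiction.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{T:iff}.} Write $W$ for $W_1$. Fix $h>0$, and put $\Lambda=\lambda+\sigma/\sqrt h$. By the last argument of the previous proof, applied to $\pm S$, the bound \eqref{HW} follows once we show that
\begin{equation}\label{goal}
E_QS\lesssim\Lambda h
\end{equation}
whenever the density of $Q$ is a bounded function of $W$ and ${\rm Ent}(Q)\le h$. By Talagrand's transportation inequality \cite{Tal}, on an extended space we can write $W=W'+\zeta$, where $W'$ is standard Gaussian under $Q$ and $E_Q|\zeta|^2\le2h$.

\smallskip
\emph{Step 1: layers.} Let $q$ range over $\{1,2,4,\dots\}$. Put $\mathcal E_{i,1}=\{|f_i|<2\}$, and $\mathcal E_{i,q}=\{q\le|f_i|<2q\}$ for $q\ge2$. Then $P(G\in\mathcal E_{i,q})\le3e^{-q}$. Let $\ell_{i,q}$ be the projection of $f_i\mathbf 1_{\mathcal E_{i,q}}/(2q)$ on the affine functions, in $L^2$ of the Gaussian measure, and let
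$$F_{i,q}=f_i\mathbf 1_{\mathcal E_{i,q}}/(2q)-\ell_{i,q}.$$
The $L^2$ norm of $F_{i,q}$ and the coefficients of $\ell_{i,q}$ are $\lesssim e^{-q/2}$. Since $f_i$ has rank at least two, $f_i=\sum_q2qF_{i,q}$ in $L^2$.

To each layer we attach a spectral threshold. Let $\delta=1/288$ and $\mu_q=\Lambda e^{-\delta q}$. Let $\Pi$ be the spectral projection of $M$ for the eigenvalues larger than $\mu_q$, and put $v_i=|\Pi g_i|^2$ and $Y_i=\langle\Pi g_i,W\rangle$. These three objects depend on $q$. We have
\begin{equation}\label{trace}
\sum_ic_iv_i=\tr(M\Pi)\le\sigma^2/\mu_q\le\Lambda he^{\delta q}.
\end{equation}
Let $J_q=\{i:v_i>1/2\}$, so that $\sum_{i\in J_q}c_i\le2\Lambda he^{\delta q}$.

\smallskip
\emph{Step 2: the indices in $J_q$.} Put $\phi_i=\sum_{q:\,i\in J_q}|f_i|\mathbf 1_{\mathcal E_{i,q}}$. By the Cauchy--Schwarz inequality, $Ee^{\phi_i(G)/2}-1\lesssim\sum_{q:\,i\in J_q}e^{-q/2}$. Lemma \ref{L:BL} with $\theta_i=c_i/\lambda$ and the entropy inequality give
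$$E_Q\sum_ic_i\phi_i(X_i)\lesssim\lambda h+\sum_qe^{-q/2}\sum_{i\in J_q}c_i\lesssim\Lambda h .$$
Moreover, $E_Q|\ell_{i,q}(X_i)|\lesssim e^{-q/2}(1+E_Q\langle g_i,\zeta\rangle^2)$ and $\sum c_iE_Q\langle g_i,\zeta\rangle^2\le2\lambda h$. Consequently,
\begin{equation}\label{heavy}
\sum_q2q\sum_{i\in J_q}c_iE_Q|F_{i,q}(X_i)|\lesssim\Lambda h .
\end{equation}

\smallskip
\emph{Step 3: the other indices.} Fix $q$. For $i\notin J_q$, let $\tilde g_i=(I-\Pi)g_i/\sqrt{1-v_i}$ and $Z_i=\langle\tilde g_i,W\rangle$. Under $P$, the $Z_i$ are standard and independent of $\Pi W$. Given $\Pi W$, expand
$$F_{i,q}(Y_i+\sqrt{1-v_i}\,z)=\alpha_i+\beta_iz+r_i(z),$$
where $r_i$ has rank at least two. Up to an affine function $r_i$ is bounded by one, so $[r_i]_2\le1$. Let $\|r_i\|_2$ be its Gaussian $L^2$ norm, and set
$$\omega_i=e^{-2\delta q}(v_i+Y_i^2)+\mathbf 1_{\{|Y_i|>\sqrt q/2\}},\qquad\Omega=\sum_{i\notin J_q}c_i\omega_i .$$
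We claim that
\begin{equation}\label{coef}
|\alpha_i|+\beta_i^2\lesssim\omega_i,\qquad\|r_i\|_2^2\lesssim e^{-2\delta q}+\omega_i .
\end{equation}
If $|Y_i|>\sqrt q/2$, this follows from $|F_{i,q}+\ell_{i,q}|\le1$ and the bound on $\ell_{i,q}$. Otherwise, consider $u(v,y)=EF_{i,q}(y+\sqrt{1-v}\,G)$ for $v\le1/2$ and $|y|\le\sqrt q/2$. The density of $N(y,1-v)$ with respect to $N(0,1)$, and its first three derivatives in $y$, have Gaussian $L^2$ norm $\lesssim e^{y^2}\le e^{q/4}$. Hence $|\partial_y^ju|\lesssim e^{-q/4}$ for $j\le3$. In the same way,
$$\|r_i\|_2^2\le P\big(y+\sqrt{1-v_i}\,G\in\mathcal E_{i,q}\big)\big|_{y=Y_i}\lesssim e^{-q/4}.$$
Now $\partial_vu=-\frac12\partial_y^2u$, and the rank condition gives $u(0,0)=\partial_yu(0,0)=0$. By Taylor's formula, $|u|\lesssim e^{-q/4}(v+y^2)$ and $|\partial_yu|\lesssim e^{-q/4}(v+|y|)$. Since $\alpha_i=u(v_i,Y_i)$ and $\beta_i=\sqrt{1-v_i}\,\partial_yu(v_i,Y_i)$, this proves \eqref{coef}.

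The matrix $\tilde M=\sum_{i\notin J_q}c_i\tilde g_i\otimes\tilde g_i$ is dominated by $2M(I-\Pi)$. Thus $\|\tilde M\|\le2\mu_q$ and $|\tilde M|\le2\sigma$. The associated numbers $\tilde D_i$ of Theorem \ref{T:expl} satisfy $\tilde D_i\le2\mu_qc_i$ and $\sum\tilde D_i\le4\sigma^2$. Given $\Pi W$, the sum $\sum c_i\beta_iZ_i$ is centered Gaussian under $P$, with variance at most $2\mu_q\sum c_i\beta_i^2$.

Let $h'$ be the relative entropy of $Q(\cdot\mid\Pi W)$ with respect to $P(\cdot\mid\Pi W)$. By the chain rule, $E_Qh'\le h$. We apply the entropy inequality to the linear part and \eqref{entform} to $\sum c_ir_i(Z_i)$. With \eqref{coef}, this gives
\begin{align*}
E_Q\Big[\sum_{i\notin J_q}c_iF_{i,q}(X_i)\,\Big|\,\Pi W\Big]&\lesssim\Omega+\sqrt{h'(\sigma^2e^{-2\delta q}+\mu_q\Omega)}+\mu_qh'\\
&\lesssim\Omega+\sigma e^{-\delta q}\sqrt{h'}+\mu_qh'.
\end{align*}
After averaging,
\begin{equation}\label{light}
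E_Q\sum_{i\notin J_q}c_iF_{i,q}(X_i)\lesssim E_Q\Omega+\mu_qh .
\end{equation}

\smallskip
\emph{Step 4: summation.} We have $E_Q\sum c_iY_i^2\le2\tr(M\Pi)+4\lambda h$. By \eqref{trace}, the first term of $\omega_i$ therefore contributes $\lesssim\mu_qh$ to $E_Q\Omega$. For the indicator, write
$$Y_i=\langle\Pi g_i,W'\rangle-\langle(I-\Pi)g_i,\zeta\rangle+\langle g_i,\zeta\rangle .$$
If $|Y_i|>\sqrt q/2$, one of these three terms exceeds $\sqrt q/6$ in absolute value. For the first, the probability is at most $2e^{-q/(72v_i)}\lesssim v_ie^{-2\delta q}$, and the contribution is $\lesssim\mu_qh$ by \eqref{trace}. The second also contributes $\lesssim\mu_qh$, because $\sum c_i\langle(I-\Pi)g_i,\zeta\rangle^2\le\mu_q|\zeta|^2$. Hence
$$E_Q\Omega\lesssim\mu_qh+\sum_ic_i\,Q\big(36\langle g_i,\zeta\rangle^2>q\big).$$
Multiply \eqref{light} by $2q$ and sum over the dyadic integers $q$. The result is $\lesssim\Lambda h+\sum c_iE_Q\langle g_i,\zeta\rangle^2\lesssim\Lambda h$. Together with \eqref{heavy}, this proves \eqref{goal}, and hence \eqref{HW}.

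\smallskip
\emph{Step 5: the equivalence.} If (b) holds, \eqref{HW} applies to a multiple of $f$. Integrating the tail and using \eqref{d2} gives (a).

Conversely, assume (a). Taking $n=1$ gives $\|f(G)\|_p=O(p)$, so $f(G)$ is sub-exponential. Write $f=\sum b_k\He_k$. Take $p=2$, $c_i=1/n$, and all off-diagonal correlations equal to $\rho\in(0,1)$. Letting $n\to\infty$ gives $\sum_kk!\,b_k^2\rho^k\le2K_f^2\rho^2$. Letting $\rho\to0$ gives $b_0=b_1=0$.\qed

\section{Exact confidence intervals from signs}\label{ci}

Let $B$ be a fractional Brownian motion with unknown Hurst parameter $H\in(0,1)$. Suppose that one observes only the signs $e_k$ of the increments $B_{(k+1)/n}-B_{k/n}$, for $k=0,\dots,n$. They are unchanged if the path is distorted by an unknown strictly increasing function, or if each increment is multiplied by an arbitrary positive factor, even one depending on $B$. Put
$$T_n=\frac1n\sum_{k=0}^{n-1}e_ke_{k+1},\qquad\varphi(x)=\frac2\pi\arcsin(2^{2x-1}-1),$$
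so that $ET_n=\varphi(H)$. Asymptotic results for this statistic can be found in \cite{SK}.

For $x\in(0,1)$, consider the filters $a^1=2^{-x}(-1,0,1)$ and $a^2=(4-4^x)^{-1/2}(1,-2,1)$. Let $R_x(j)$ be the $2\times2$ matrix with entries $-\frac12\sum_{u,v=0}^2a^k_ua^l_v|j+v-u|^{2x}$. Given $\varepsilon\in(0,1)$, set $h=\log(3/\varepsilon)$ and
$$w_n(x)=\Big(\frac{2h}n\sum_{|j|<n}\|R_x(j)\|^2\Big)^{1/2}+\frac{5\sqrt2\,h}n\sum_{|j|<n}\|R_x(j)\| .$$

\begin{theorem}\label{T:ci}
Let $I(n)$ be the smallest interval containing all $x\in(0,1)$ such that
$$|T_n-\varphi(x)|\le w_n(x)\quad\text{and}\quad1-\varphi(x)\ge\frac\varepsilon3(1-T_n).$$
Then $P(H\in I(n))\ge1-\varepsilon$ for every $n\ge1$ and every $H\in(0,1)$. For fixed $H$ and $\varepsilon$, the length of $I(n)$ is $O_P(n^{-1/2})$ if $H<3/4$, $O_P(\sqrt{\log n/n})$ if $H=3/4$, and $O_P(n^{2H-2})$ if $H>3/4$.
\end{theorem}

\noindent{\bf Proof.} Take $x=H$ in the filters. The vectors $X_k=n^H(\sum_ua^l_uB_{(k+u)/n})_{l=1,2}$ are standard Gaussian in $\R^2$, and ${\rm Cov}(X_k,X_{k+j})=R_H(j)$. Moreover, $e_ke_{k+1}-\varphi(H)=f(X_k)$, where $f$ is even and centered, hence of rank at least two, and $[f]_2\le1$. By Theorem \ref{T:expl} applied to $\pm f$, the first condition fails at $x=H$ with probability at most $2\varepsilon/3$. By Markov's inequality for $1-T_n\ge0$, the second fails with probability at most $\varepsilon/3$.

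We turn to the length. The third and fourth derivatives of $t^{2x}$ contain the factor $1-x$, and $4-4^x\ge3(1-x)$. Taylor's formula for $|j|\ge3$, and $\|R_x(j)\|\le1$ otherwise, thus give $\|R_x(j)\|\lesssim(1+|j|)^{2x-2}$, uniformly in $x$. By the Cauchy--Schwarz inequality,
$$w_n(x)\le K_\varepsilon\,r_n(x),\qquad r_n(x)=\Big(\frac1n\sum_{j=1}^nj^{4x-4}\Big)^{1/2}.$$
In particular $T_n-\varphi(H)=O_P(r_n(H))$. With probability tending to one, the second condition then confines all admissible $x$ to $(0,H^*]$, for some $H^*\in(H,1)$ depending on $H$ and $\varepsilon$. Since $\varphi'\ge(2/\pi)\log2$, the first condition gives $\sup|x-H|=O_P(r_n(H^*))=o_P(1/\log n)$, the supremum being over admissible $x$. As $r_n(x)\le n^{2|x-H|}r_n(H)$, using the first condition again gives $\sup|x-H|=O_P(r_n(H))$. This is the stated rate.\qed

\begin{remark}{\rm
For $H>1/2$, the Brascamp--Lieb inequality alone gives the width $n^{H-1}$. The rate $n^{-1/2}$ for $1/2<H<3/4$ comes from the Hermite rank. The intervals of \cite{BNP,BC} remove long memory by taking second differences, which cannot be computed from the signs. When the values of $B$ are observed, their intervals can be shorter, and we make no claim of efficiency for $I(n)$.}
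\end{remark}

\end{document}
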